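# Approximate Monge Sequences for Metric Transportation Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how close to the optimum the greedy algorithm can be kept, for all supplies and demands, by one well-chosen ordering of the entries of a transportation cost matrix. For an $m\times n$ matrix of distances in a metric space, $m\le n$, we construct in time $O(m^2n+mn\log n)$ an ordering that loses a factor $O(m^{1-\log_3 2})=O(m^{0.37})$. The minimum cost rule can lose $\Omega(m^{0.58})$. For $m$ sources and $m$ destinations alternating evenly around a circle, every ordering loses $2^{\Omega(\sqrt{\log m})}$. Finally, over metric matrices of unrestricted size with entries in $\{1,\dots,\Delta\}$, the best ordering has exactly the same worst case as the minimum cost rule.

## 1. INTRODUCTION

Hoffman [9] characterized the orderings of the variables for which the greedy algorithm solves a transportation problem with a given cost matrix, whatever the supplies and demands. These orderings are called Monge sequences. Alon, Cosares, Hochbaum and Shamir [2] showed how to find one when it exists. They stressed the case in which the costs stay fixed while the supplies and demands change daily, so that the ordering is prepared only once. They also observed that the $3\times3$ identity matrix has no Monge sequence. Up to an affine change of its entries, that matrix describes six locations on a circular road. Thus very simple geography can rule out an exact ordering, and one would like to know how good the *best* ordering is. As far as we know, this question has not been studied.

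In this paper we treat the question for costs that are distances. The obvious candidate is the minimum cost rule, which lists the cheapest entries first. By an example of Reingold and Tarjan [14], it can lose a factor of order $m^{\log_2(3/2)}\approx m^{0.585}$, where $m$ is the smaller dimension of the matrix. We prove three results.

1. Every metric cost matrix has an ordering that loses only $O(m^{1-\log_3 2})$, where $1-\log_32\approx0.369$. It is found by a shortest path computation and a sort (Theorem 4.4).
2. No constant or polylogarithmic guarantee is possible. On a circular road with $m$ sources and $m$ destinations, every ordering loses at least $2^{\frac14\sqrt{\log_2 m}}$ when $m$ is large (Theorem 5.4).
3. If the size of the matrix is unrestricted, and one bounds instead the range of the integer costs or the number of sources in use, then no ordering improves the worst-case order of the minimum cost rule. For a bounded range the two worst cases are exactly equal (Theorem 6.3 and Corollary 6.4).

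The third result is tight. The first two leave the exact dependence on $m$ open.

## 2. PRELIMINARIES AND BACKGROUND

Let $C=(c_{ij})$ be a nonnegative $m\times n$ matrix with $m\le n$. Its rows are *sources*, its columns are *destinations*, and a pair $(i,j)$ is a *cell*. An *instance* consists of nonnegative supplies and demands with equal totals. A *sequence* $S$ is an ordering of the cells. The greedy algorithm scans $S$ and ships through each cell as much as the remaining supply and demand allow.

Let $\rho(C,S)$ be the least $\alpha\ge1$ such that, in every instance, the greedy cost is at most $\alpha$ times the optimum. Put
$$\rho(C)=\min_S\rho(C,S).$$
Hoffman's theorem [9] states that $\rho(C,S)=1$ if and only if
$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\quad\text{whenever $(i,j)$ precedes both $(i,s)$ and $(r,j)$.}\tag{M}$$

Some assumption on $C$ is needed, since $\rho$ is infinite for the $3\times 3$ identity matrix. We call $C$ *metric* if $c_{ij}=d(i,j)$ for a metric $d$ on the sources and destinations, where distinct points may be at distance zero. A *minimum cost sequence* lists the cells by nondecreasing cost, with ties broken in any way. Throughout,
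$$\theta=\log_3 2\approx0.631 .$$

Work on Monge sequences has concentrated on exact optimality, for example in general networks [1] and in higher dimensions [15]; see the survey [4]. Luo and Yang [11] bound the additive error of the northwest corner rule for nearly Monge matrices. The closest earlier work is that of Reingold and Tarjan [14], who determined the worst case of the minimum cost rule for perfect matchings in a metric space. Ottolini and Steinerberger [13] study the same rule for concave powers of a metric. These papers analyze a prescribed rule. Optimizing over one order fixed in advance is in the spirit of universal traveling salesman tours [10] and fixed priority algorithms [3].

A *matching* $M$ is a set of cells in distinct rows and columns, and $c(M)$ is its total cost. We call $M$ *stable* for $S$ if, for any two of its cells $(i,j)$ and $(r,s)$, neither $(i,s)$ nor $(r,j)$ precedes both of them. If $V$ contains equally many sources and destinations, the *unit instance* on $V$ has supply or demand $1$ at the points of $V$ and $0$ elsewhere. Two disjoint matchings $M,M'$ form a *cycle pair* if $M$ is stable and $M\cup M'$ is a single cycle.

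**LEMMA 2.1.** *(a) A stable matching is the greedy solution of the unit instance on its rows and columns.*

*(b) Let $\alpha\ge1$, and suppose that $c(M)\le\alpha\,c(M')$ for all cycle pairs with $|M|\le k$. Then the greedy algorithm loses a factor of at most $\alpha$ in every instance with at most $k$ positive supplies.*

*Proof.* (a) Otherwise, let $(i,s)$ be the first cell outside $M$ that is used. The cells of $M$ in row $i$ and column $s$ are still available, so $(i,s)$ precedes both. This contradicts stability.

(b) Let $x$ be the greedy solution and $y$ an optimal one. After $(i,s)$ has been scanned, row $i$ or column $s$ is exhausted. Hence every matching of cells with $x_{ij}>0$ is stable. Decomposing the circulation $x-y$ into simple cycles gives
$$x=z+\sum_t\lambda_t\chi(M_t),\qquad y=z+\sum_t\lambda_t\chi(M'_t).$$
Here $z=\min(x,y)$, $\lambda_t>0$, $\chi$ denotes the incidence matrix, and each $M_t,M'_t$ is a cycle pair with $|M_t|\le k$. The assertion follows. ∎

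## 3. OBSERVATIONS

The following fact is folklore.

**OBSERVATION 3.1.** *If the costs are distances in a tree, then $\rho(C)=1$.*

*Proof.* Root the tree, and let $\lambda_{ij}$ be the distance from the root to the lowest common ancestor of $i$ and $j$. List the cells by nonincreasing $\lambda_{ij}$. If $(i,j)$ precedes $(i,s)$ and $(r,j)$, then $\lambda_{ij}\ge\max(\lambda_{is},\lambda_{rj})$ and $\lambda_{rs}\ge\min(\lambda_{is},\lambda_{rj})$. Now $c_{ij}$ is the sum of the depths of $i$ and $j$ minus $2\lambda_{ij}$, so adding the two inequalities gives (M). ∎

The minimum cost rule can nevertheless be poor even on a line.

**OBSERVATION 3.2** (Reingold and Tarjan [14]). *For each $h\ge1$ there are a $2^h\times2^h$ metric matrix with entries in $\{1,\dots,3^h\}$, a minimum cost sequence, and a cycle pair with $c(M)/c(M')=2(3/2)^h-1$.*

*Proof.* Starting from $[0,3^h]$, remove middle thirds $h$ times. Put a source at the left end and a destination at the right end of each of the $2^h$ remaining unit intervals. Let $M'$ consist of these intervals, and break ties in favor of cells that span a removed gap.

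Once the gaps shorter than $3^t$ have been used, the unmatched points are at mutual distance at least $3^t$. So for $t<h$ the gaps of length $3^t$ are used next. The greedy matching $M$ therefore consists of all the gaps and the cell $(0,3^h)$. Its cost is $2\cdot3^h-2^h$, while $c(M')=2^h$. ∎

NOTE. Let $R_m$ be the matrix of distances along a cycle of $2m$ unit edges whose vertices are alternately sources and destinations. After a permutation of its columns, $R_3$ has $3$ on the diagonal and $1$ elsewhere. By [2, Observation 3.2] it has no Monge sequence. We return to $R_m$ in Section 5.

## 4. A SIMPLE ALGORITHM

In Observation 3.2, three lengths in a row are repeatedly replaced by one length three times as large, while the optimum pays for only two of them. This suggests a scale on which doubling a cost triples its weight. Rescaling destroys the triangle inequality, which we restore by taking shortest paths. This use of chains goes back to Frink's metrization argument [8].

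**THE ALGORITHM.**

1. Set $w_{ij}=3^{\lceil\log_2c_{ij}\rceil}$, with $w_{ij}=0$ if $c_{ij}=0$.
2. Let $D$ be the shortest path distance in the complete bipartite graph with edge lengths $w_{ij}$. Compute $D(i,j)$ for all cells.
3. List the cells by nondecreasing $D(i,j)$, breaking ties arbitrarily.

We count arithmetic operations, comparisons and the rounding in step 1 at unit cost.

**PROPOSITION 4.1.** *The algorithm takes $O(m^2n+mn\log n)$ time and $O(mn)$ space.*

*Proof.* The shortest two-edge paths between all pairs of sources are found in $O(m^2n)$ time. The Floyd–Warshall algorithm then gives all distances between sources in $O(m^3)$ time. The formula $D(i,j)=\min_r\,(D(i,r)+w_{rj})$ takes another $O(m^2n)$, and sorting takes $O(mn\log n)$. ∎

For the next two lemmas, $D$ may be any metric and $S$ any sequence sorted by $D$. Fix a cycle pair $M,M'$, and write $x_e=D(e)$ for $e\in M$. We shorten the cycle one cell at a time, a device familiar from the analysis of greedy and stable matchings [14, 6].

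Call the cells of $M'$ *links*, and process the cells of $M$ in the order of $S$. If $e=(i,j)$ is not the last one, it meets two links $(i,s)$ and $(r,j)$. Delete $e$ and these links, and create the link $(r,s)$. The remaining cells and links again form one cycle. The last cell of $M$ coincides with the last link and deletes it.

Since $r$ and $s$ belong to later cells of $M$, stability shows that $e$ precedes $(i,s)$ and $(r,j)$. Hence
$$D(i,s)\ge x_e,\qquad D(r,j)\ge x_e,\qquad D(r,s)\le D(r,j)+x_e+D(i,s).\tag{1}$$
Call $e$ *tight* if it is not last, $x_e>0$, and
$$D(i,s)\le1.1x_e,\qquad D(r,j)\le1.1x_e,\qquad D(r,s)\ge2.9x_e .$$
Otherwise call it *loose*.

**LEMMA 4.2.** $\displaystyle\sum_{e\ \mathrm{loose}}x_e^\theta\le50\sum_{e\in M'}D(e)^\theta .$

*Proof.* Let $\sigma_e$ be the decrease, when $e$ is processed, in the sum of $D^\theta$ over the links. The $\sigma_e$ add up to $\sum_{M'}D^\theta$. It suffices to show that $\sigma_e\ge0$ always, and that $\sigma_e\ge x_e^\theta/50$ when $e$ is loose.

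For the last cell, $\sigma_e=x_e^\theta$. For any other cell put $x=x_e$, $y=D(i,s)$ and $z=D(r,j)$. By (1),
$$\sigma_e\ge F(y,z):=y^\theta+z^\theta-(x+y+z)^\theta .$$
The function $F$ is nondecreasing in $y$ and in $z$, and $F(x,x)=0$ because $3^\theta=2$. So $\sigma_e\ge0$, which also settles the case $x=0$.

If $y$ or $z$ exceeds $1.1x$, then $\sigma_e\ge(1.1^\theta+1-3.1^\theta)x^\theta\ge x^\theta/50$. If $D(r,s)<2.9x$, then $\sigma_e\ge(2-2.9^\theta)x^\theta\ge x^\theta/50$. ∎

Say that $g$ is a *child* of $e$ if $e$ deletes the link created by $g$. This makes $M$ a binary tree rooted at its last cell. Removing the loose cells leaves a collection of *tight trees*. The root of each is a child of a loose cell, to which we say that the tree is *attached*. At most two trees are attached to each loose cell.

For $g=(i,j)$, let $P_g$ be the set of points $v$ with $D(i,v)+D(v,j)=x_g$.

**LEMMA 4.3.** *Consider a tight tree attached to $f$, with its root at depth $0$. Every cell $g$ at depth $t$ satisfies $x_g\le(2/5)^tx_f$. The sets $P_g$ of the cells at depth $t$ are pairwise disjoint.*

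*Proof.* The root precedes $f$ in $S$, so its value is at most $x_f$. If a tight cell $g$ is a child of a tight cell $e$, the link between them gives $2.9x_g\le1.1x_e$. Thus $x_g\le\frac25x_e$, and the first assertion follows.

Let $U_e$ be the union of $P_e$ and the sets $P_g$ of all descendants of $e$ in the tight tree. Suppose that $e=(i,j)$ creates the link $(r,s)$. We claim that
$$D(r,v)+D(v,s)\le3.5x_e\qquad\text{for all }v\in U_e.\tag{2}$$
For $v\in P_e$, the left side is at most $D(r,j)+x_e+D(i,s)\le3.2x_e$. Now let $v\in U_g$, where the child $g$ created the link $(i,s)$. By induction, $D(i,v)+D(v,s)\le3.5x_g\le1.4x_e$. Adding $D(r,j)+D(j,i)\le2.1x_e$ gives (2). The other child is symmetric.

If $e$ has two tight children $g,g'$ and $v\in U_g\cap U_{g'}$, then (2), applied to the children, gives
$$D(r,s)\le D(r,v)+D(v,s)\le2.8x_e .$$
This contradicts the tightness of $e$, so $U_g$ and $U_{g'}$ are disjoint. Two cells at the same depth lie below different children of their lowest common ancestor, and the second assertion follows. ∎

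**THEOREM 4.4.** *For every $m\times n$ metric matrix $C$ with $m\le n$, the sequence $S$ produced by the algorithm satisfies*
$$\rho(C,S)\le1700\,(2m)^{1-\theta}.$$

*Proof.* We have $c_{ij}\le w_{ij}^\theta\le2c_{ij}$, and hence $D(i,j)^\theta\le2c_{ij}$.

Fix a cycle pair. For each $g\in M$, choose a simple shortest path between its ends, with $h_g$ edges, say. The triangle inequality for $C$ and Hölder's inequality give
$$c(g)\le\sum_{e\text{ on the path}}w_e^\theta\le h_g^{1-\theta}x_g^\theta .$$
The path contains $(h_g+1)/2$ sources, all of them in $P_g$. In particular, a loose cell $f$ costs at most $(2m)^{1-\theta}x_f^\theta$.

Consider the cells at depth $t$ in a tight tree attached to $f$. There are at most $2^t$ of them. By Lemma 4.3, they satisfy $\sum h_g\le2m$ and $\sum x_g\le(4/5)^tx_f$. Applying Hölder's inequality again,
$$\sum c(g)\le\Big(\sum h_g\Big)^{1-\theta}\Big(\sum x_g\Big)^\theta\le(2m)^{1-\theta}(4/5)^{\theta t}x_f^\theta .$$
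Since $\sum_{t\ge0}(4/5)^{\theta t}<8$, Lemma 4.2 yields
$$c(M)\le17(2m)^{1-\theta}\sum_{f\ \mathrm{loose}}x_f^\theta\le1700\,(2m)^{1-\theta}c(M').$$
Lemma 2.1(b) completes the proof. ∎

The same lemmas give two bounds of the Reingold–Tarjan type for the minimum cost rule. We record them for comparison in Section 6.

**PROPOSITION 4.5.** *On a metric matrix, every minimum cost sequence loses a factor $O(\Delta^{1-\theta})$ if all entries lie in $[1,\Delta]$. It loses $O(k^{\log_2(3/2)})$ in instances with at most $k$ positive supplies.*

*Proof.* Take $D=d$. A tight tree attached to $f$ costs at most $\sum_t(4/5)^tx_f=5x_f$, so $c(M)\le11\sum_{\mathrm{loose}}x_f$.

In the first case $x_f\le\Delta^{1-\theta}x_f^\theta$ and $c(e)^\theta\le c(e)$, so Lemma 4.2 gives $c(M)\le550\Delta^{1-\theta}c(M')$. In the second case,
$$\sum_{\mathrm{loose}}x_f\le\Big(\sum_{\mathrm{loose}}x_f^\theta\Big)^{1/\theta}\le\Big(50\sum_{e\in M'}c(e)^\theta\Big)^{1/\theta}\le50^{1/\theta}k^{1/\theta-1}c(M'),$$
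and $1/\theta-1=\log_2(3/2)$. ∎

## 5. A LOWER BOUND FOR THE CIRCLE

Fix a sequence $S$ for $R_m$ and an integer $\alpha\ge2$ with $\rho(R_m,S)\le\alpha$. An *arc* runs clockwise from a source to a destination. We shall find disjoint arcs that cover almost the whole circle and whose cells form a stable matching. The greedy algorithm then pays for the arcs, while the optimum pays at most for the gaps between them.

Put $K=32\alpha^3+1$ and $\ell_j=K^j$. Let $J$ be the largest integer with $4\alpha^2\ell_J\le m$, and assume for now that $J\ge1$. By *time* $\tau$ we mean the step at which the $\tau$th cell of $S$ is scanned.

The arcs come from a process that creates and destroys *pieces*. A piece $X$ has:

- an arc of length $|X|$, with *ends* $s_X$ and $t_X$;
- a *rank* in $\{1,\dots,J\}$;
- a *weight* $w_X$;
- a set $V_X$ of points of its arc.

Its *own cell* is $(s_X,t_X)$. Two pieces are *far* if the distance between their arcs is at least
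$$f(X,Y)=\begin{cases}2w_Xw_Y/\ell_j&\text{if both have rank }j,\\ 3\alpha\min(w_X,w_Y)&\text{if their ranks differ.}\end{cases}$$

At time $0$, for each rank $j$ and each arc of length $\ell_j$, a *basic* piece is born. It has that arc, rank $j$ and weight $\ell_j$, and its point set consists of its two ends. A piece is *alive* at time $\tau$ if it was born before $\tau$ and did not die before $\tau$. At time $\tau$, with $p$ the cell being scanned, the following rules are applied simultaneously.

**(R1)** Each live piece whose own cell is $p$ dies and is declared *closed*.

**(R2)** For every two live far pieces $X,Y$ such that $p$ joins an end of one to an end of the other, a piece $Z=X+Y$ is born. Name them so that the shorter gap between their arcs runs clockwise from $t_X$ to $s_Y$. The arc of $Z$ runs from $s_X$ to $t_Y$, its rank is the larger of the two ranks, $w_Z=w_X+w_Y$, and $V_Z=V_X\cup V_Y$. Each of $X,Y$ that has the same rank as $Z$ dies. If $p$ is the own cell of $Z$, then $Z$ dies at once and is declared closed.

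Pieces may overlap, and one piece may enter several sums. Let $\delta(Z)$ be the time at which $Z$ dies.

The *constituents* of $Z$ are the pieces in the binary tree of sums that built it, including $Z$ itself. A constituent is *current* at time $\tau$ if it was born before $\tau$ and its parent in this tree, if it has one, is born at time $\tau$ or later. For $\tau\le\delta(Z)$, every current constituent is alive, and each end of $Z$ is an end of a current constituent.

**LEMMA 5.1.** *Let $X$ and $Y$ be far. Suppose that each of their constituents, of rank $j$ say, has weight in $[\ell_j,\alpha\ell_j]$. If $\tau<\min(\delta(X),\delta(Y))$, then the $\tau$th cell does not join an end of a current constituent of $X$ to an end of a current constituent of $Y$.*

*Proof.* We first show that any constituents $X'$ of $X$ and $Y'$ of $Y$ are far. Their arcs lie within those of $X$ and $Y$, so it suffices to check that $f(X',Y')\le f(X,Y)$.

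The bounds on the weights give $f(X',Y')\le3\alpha\min(w_{X'},w_{Y'})$ in all cases. This settles the case in which $X$ and $Y$ have different ranks. Suppose that both have rank $j$. If $X'$ and $Y'$ also have rank $j$, the inequality is clear. Otherwise
$$f(X',Y')\le3\alpha^2\ell_{j-1}\le2\ell_j\le f(X,Y).$$

Now suppose that the $\tau$th cell joins ends of current constituents $X'$ and $Y'$. By (R2) one of them, say $X'$, dies at time $\tau$. Since $\tau<\delta(X)$, it has a parent in the tree of $X$. That parent is not born before $\tau$, because $X'$ is current. It is not born after $\tau$, because $X'$ is then dead. So it is born at time $\tau$, and both points of the $\tau$th cell lie in $V_X$. This is a contradiction. ∎

**LEMMA 5.2.** *Every piece $Z$ of rank $j$ has the following properties.*

*(a) $\ell_j\le w_Z\le\alpha\ell_j$ and $w_Z^2/\ell_j\le|Z|\le\alpha w_Z$.*

*(b) The own cell of $Z$ is not scanned before $Z$ is born. Hence $Z$ dies, at the latest, when that cell is scanned.*

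*(c) In the greedy run on the unit instance on $V_Z$, for each $\tau\le\delta(Z)$, the points unmatched just before time $\tau$ are exactly the ends of the constituents current at $\tau$.*

*Proof.* We use induction on the time of birth. The assertions are clear for basic pieces. Let $Z=X+Y$ be born at time $\tau_0$.

By Lemma 5.1 and property (c) for $X$ and $Y$, the run on $V_Z$ uses no cell between $V_X$ and $V_Y$ before time $\tau_0$. Until then it is the union of the runs on $V_X$ and $V_Y$. Just before $\tau_0$, the unmatched points are the four ends of $X$ and $Y$. The run therefore uses one of the cells $(s_X,t_Y)$ and $(s_Y,t_X)$ at time $\tau_0$, and it must use the other one later. This proves (b) and (c).

The own cells of the basic constituents match $V_Z$ at cost $w_Z$. Each of the two cells just named thus costs at most $\alpha w_Z\le2\alpha^2\ell_j$. In particular, the gap $g$ from $t_X$ to $s_Y$ is at most $2\alpha^2\ell_j$, and
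$$|Z|=|X|+g+|Y|\le4\alpha^2\ell_j\le m .$$
So $|Z|$ is the cost of $(s_X,t_Y)$, and $|Z|\le\alpha w_Z$.

If $X$ and $Y$ both have rank $j$, then
$$|Z|\ge(w_X^2+2w_Xw_Y+w_Y^2)/\ell_j=w_Z^2/\ell_j .$$
If, say, $Y$ has the lower rank, then $w_Y\le w_X\le\alpha\ell_j$, and
$$|Z|\ge w_X^2/\ell_j+3\alpha w_Y\ge w_Z^2/\ell_j .$$
Comparing with $|Z|\le\alpha w_Z$ gives $w_Z\le\alpha\ell_j$. The bound $w_Z\ge\ell_j$ is immediate. ∎

In particular, a piece of rank $j$ has length between $\ell_j$ and $\alpha^2\ell_j$.

**LEMMA 5.3.** *(a) For each rank $j$, every edge of the cycle lies in the arc of a closed piece of rank $j$.*

*(b) The own cells of pairwise far closed pieces form a stable matching.*

*Proof.* (a) Every edge lies in a basic piece of rank $j$. A piece that dies without being closed gives rise to a longer piece of the same rank that contains it. This cannot continue forever.

(b) A closed piece dies when its own cell is scanned. By Lemma 5.1, a cell joining ends of two far closed pieces cannot precede both of their own cells. ∎

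We now choose pairwise far closed pieces, treating the ranks in the order $J,J-1,\dots,1$. Let $u_j$ be the number of edges still uncovered when we reach rank $j$, and let $u_0$ be the number uncovered at the end. Thus $u_J=2m$.

At rank $j$, call an edge *free* if its distance from every piece chosen so far is at least $4\alpha^2\ell_j$. At most $2m/\ell_{j+1}$ pieces have been chosen. So the number of uncovered edges that are not free is at most
$$b=16\alpha^2m/K .$$
For each free edge, take a closed piece of rank $j$ that contains it. This candidate is at distance at least $3\alpha^2\ell_j$ from all chosen pieces of higher rank, and so is far from them.

We thin out the candidates as in the Vitali covering lemma. Scan them by nonincreasing length, and keep one if its distance from every previously kept candidate $Z$ is at least $2|Z|$. By Lemma 5.2(a),
$$f(Z,Z')\le2\max(|Z|,|Z'|)$$
for pieces of equal rank, so the kept pieces are pairwise far. Each rejected candidate lies within distance $3|Z|$ of some kept $Z$. Therefore the kept pieces have total length at least one seventh of the number of free edges. It follows that $u_{j-1}-b\le\frac67(u_j-b)$, and hence
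$$u_0\le2m\,(6/7)^J+16\alpha^2m/K .\tag{3}$$

Consider the unit instance on the ends of all the chosen pieces. By Lemmas 5.3(b) and 2.1(a), the greedy solution costs $2m-u_0$. Matching each destination with the next source clockwise costs at most $u_0$. Hence $2m-u_0\le\alpha u_0$, which implies $u_0\ge m/\alpha$.

Since $16\alpha^2/K<1/(2\alpha)$, inequality (3) gives $(7/6)^J<4\alpha$, and so $J<4.5\log_2(4\alpha)$. This bound also holds trivially when $J\le0$. By the choice of $J$ we have $m<K^{J+2}$, and therefore
$$\log_2m<(4.5\log_2\alpha+11)(3\log_2\alpha+6).$$
We may take $\alpha=\max(2,\lceil\rho(R_m,S)\rceil)$. As $4.5\cdot3<16$, we arrive at the following result.

**THEOREM 5.4.** *For all sufficiently large $m$, every sequence $S$ for $R_m$ satisfies*
$$\rho(R_m,S)\ge2^{\frac14\sqrt{\log_2m}}.$$

NOTE. Replacing distances along the circle by Euclidean distances changes $\rho$ by a factor of at most $\pi/2$. A bound of the same order therefore holds for the vertices of a regular polygon in the plane.

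## 6. MATRICES WITH BOUNDED ENTRIES

Let $\mathcal M_\Delta$ be the class of metric matrices, of any size, with entries in $\{1,\dots,\Delta\}$. We show that a suitable large matrix in this class forces every sequence to repeat the errors of the minimum cost rule.

We use the following theorem of Nešetřil [12]. A *copy* means the image under an order-preserving isometry.

> For finite linearly ordered metric spaces $A$ and $B$ and a positive integer $r$, there is a finite linearly ordered metric space $Z$ with the following property. Whenever the copies of $A$ in $Z$ are colored with $r$ colors, there is a copy of $B$ in which all copies of $A$ have the same color.

In this section a *space* is a finite linearly ordered metric space whose nonzero distances lie in $\{1,\dots,\Delta\}$. If $A$ and $B$ are spaces, then $Z$ can be taken to be a space. Indeed, replacing each distance $d$ of $Z$ by $\min(\Delta,\lceil d\rceil)$ preserves the triangle inequality and leaves every copy of $B$ unchanged.

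For a space $Z$, let $C_Z\in\mathcal M_\Delta$ have its rows and columns indexed by $Z$, with entries $\max(1,d(u,v))$. Given a sequence for $C_Z$, color each triple $x<y<z$ with two bits. The first records whether $(x,z)$ precedes $(y,z)$, and the second whether $(x,y)$ precedes $(x,z)$.

Fix $k\ge2$. Form a space $B$ by placing one after another, at mutual distance $\Delta$, copies of all spaces with at most $\max(2k,8\Delta)$ points. There are only finitely many types of triples. Applying Nešetřil's theorem once for each type, we obtain a space $Z$ with this property: for every sequence $S$ for $C_Z$, there is a copy of $B$ in which the color of a triple depends only on its type.

Fix $S$ and such a copy. All points below belong to this copy, and the points used as sources always lie to the left of those used as destinations.

**CLAIM 6.1.** *For $x<y<z$, the first bit depends only on $d(x,z)$ and $d(y,z)$. The second depends only on $d(x,y)$ and $d(x,z)$.*

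*Proof.* Put $a=d(x,z)$ and $b=d(y,z)$. Enlarge the triple by points $x^-$ and $x^+$, immediately to the left and right of $x$. Attach each of them to $z$ by an edge of length $a$, and let the other new distances be path lengths truncated at $\Delta$. This five-point space has a copy in $B$, in which we now work.

The triples $(x^-,x,z)$ and $(x,x^+,z)$ have the same type. Thus $(x,z)$ lies between $(x^-,z)$ and $(x^+,z)$ in $S$. The triples $(x^-,y,z)$ and $(x^+,y,z)$ also share a type, which is determined by $a$ and $b$. So the cells $(x^\pm,z)$ both precede $(y,z)$ or both follow it, according to $a$ and $b$ alone, and $(x,z)$ does the same.

For the second bit, duplicate $y$ in the same way and attach the new points to $x$. ∎

Let $1\le q\le\beta\le\Delta$. Call $\beta$ *$q$-good* if there are sides $\varepsilon,\varepsilon'\in\{\text{left},\text{right}\}$ such that every cell $(i,j)$ of cost $\beta$ precedes

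- every cell $(r,j)$ of cost at least $q$ for which $i$ is on side $\varepsilon$ of $r$, and
- every cell $(i,s)$ of cost at least $q$ for which $j$ is on side $\varepsilon'$ of $s$.

**CLAIM 6.2.** *For each $q$ there is a $q$-good value. The largest one, $\beta(q)$, is nondecreasing in $q$.*

*Proof.* Take $4\Delta$ sources and $4\Delta$ destinations, and label them by the vertices of a cycle of length $2\Delta$. Use each label once in the left half and once in the right half of the sources, and likewise for the destinations. Let the distance between distinct points be $q$ plus the cycle distance of their labels, truncated at $\Delta$. This space has a copy in $B$.

Let $(i,j)$ be its earliest cell. The half of the sources not containing $i$ lies on one side of $i$, and it realizes every distance $q,\dots,\Delta$ from $j$. The same holds with the roles of sources and destinations exchanged. By Claim 6.1, the cost of $(i,j)$ is $q$-good.

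Now let $q\le q'$. If $\beta(q)\ge q'$, then $\beta(q)$ is also $q'$-good. Otherwise $\beta(q)<q'\le\beta(q')$. In both cases $\beta(q)\le\beta(q')$. ∎

**THEOREM 6.3.** *Let $C\in\mathcal M_\Delta$, and let $M,M'$ be a cycle pair for a minimum cost sequence of $C$, with $|M|=k$. For every sequence for $C_Z$, there is a unit instance with $k$ sources whose greedy cost is at least $c(M)$ and whose optimum is at most $c(M')$. Consequently,*
$$\sup_{C\in\mathcal M_\Delta}\ \min_S\ \rho(C,S)\;=\;\sup_{C\in\mathcal M_\Delta}\ \max_{S\text{ minimum cost}}\rho(C,S).$$

*Proof.* Write $M=\{e_1,\dots,e_k\}$ in the order of the minimum cost sequence, with $e_t=(i_t,j_t)$. On the cycle $M\cup M'$, give each $e_t$ the length $\beta(c(e_t))$, and give each $e\in M'$ the length $c(e)$. Let $d'$ be the resulting path metric, truncated at $\Delta$.

No length has been decreased and $C$ is metric, so $d'(i,j)\ge c_{ij}$ for all sources $i$ and destinations $j$ on the cycle. Also $d'(e)\le c(e)$ for $e\in M'$. For $t<k$ we have $d'(e_t)=\beta(c(e_t))$, because the other way around the cycle contains $e_k$, which is at least as long.

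Order the points as follows. Begin with $i_k$ and $j_k$, and insert the ends of $e_{k-1},\dots,e_1$ in turn. Put $i_t$ on side $\varepsilon$ of all sources inserted so far, and $j_t$ on side $\varepsilon'$ of all destinations inserted so far. Here $\varepsilon,\varepsilon'$ are sides showing that $\beta(c(e_t))$ is $c(e_t)$-good. Keep all sources to the left of all destinations, and take a copy of the resulting space in $B$.

Let $t<u$. By stability in $C$, the cells $(i_u,j_t)$ and $(i_t,j_u)$ follow $e_t$ in the minimum cost sequence. Their costs in $C$, and hence their $d'$-lengths, are at least $c(e_t)$. By goodness, both follow $e_t$ in $S$. The copy of $M$ is therefore stable for $S$, and Lemma 2.1(a) gives the first assertion.

By Lemma 2.1(b), the ratio of a minimum cost sequence is at most the largest value of $c(M)/c(M')$ over its cycle pairs, or $1$ if that is larger. So the right side of the displayed identity is at most the left side. The reverse inequality is trivial. ∎

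Applying the theorem to Observation 3.2, and comparing with Proposition 4.5, gives matching bounds.

**COROLLARY 6.4.** *(a) $\sup_{C\in\mathcal M_\Delta}\rho(C)=\Theta(\Delta^{1-\log_32})$.*

*(b) For each $k$ there is a metric matrix on which every sequence loses a factor $\Omega(k^{\log_2(3/2)})$ in some instance with at most $k$ positive supplies.*

*In both cases the minimum cost rule attains the bound up to a constant factor.*

The matrices $C_Z$ are enormously larger than $k$, so part (b) does not conflict with Theorem 4.4.

## 7. CONCLUDING REMARKS AND OPEN PROBLEMS

When a metric matrix has no Monge sequence, the algorithm of Section 4 supplies an approximate one, within the $O(m^2n\log n)$ time bound of the detection algorithm in [2]. Each later instance then takes one greedy pass. We have not tried to optimize the constant in Theorem 4.4.

Randomization changes the picture. A metric on $m+n$ points has a random dominating tree metric with expected stretch $O(\log(m+n))$ [7]. Following Charikar [5], one may solve the problem on that tree, and by Observation 3.1 a sequence does so. Thus a random sequence loses only $O(\log(m+n))$ in expectation on each fixed instance. Theorem 5.4 shows that no single sequence can give a polylogarithmic guarantee for all instances at once.

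The main open problem is the growth of the largest value of $\rho(C)$ over $m\times m$ metric matrices. We have placed it between $2^{\Omega(\sqrt{\log m})}$ and $O(m^{0.37})$, and we do not know whether it is bounded below by a positive power of $m$, even for the circle. A second problem is to compute or approximate $\rho(C)$ for a given matrix. The algorithm of [2] decides whether it equals $1$.
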